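\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Running Consensus Matches the Fusion Center in Multiarmed Bandits: Finite-Time Bounds for Every Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
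\maketitle

\begin{abstract}
We consider $M$ agents that face a common Gaussian multiarmed bandit and pool their observations by running consensus on a graph they do not know. Landgren, Srivastava and Leonard bounded the regret of such a group by more than four times the centralized rate, plus a term superexponential in a centrality parameter of the graph. We give a deterministic algorithm, with no leader and no additional knowledge, whose bound for every agent has exactly $1/M$ of the centralized leading term. The bound holds at all horizons and for all gaps, and its second-order term is negative. The network adds a number of selections that is independent of the horizon and the gaps and, up to logarithms, linear in the centrality parameter. If observations are relayed instead of averaged, the diameter replaces this parameter. We prove that a term of the order of the diameter is necessary on every graph.
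\end{abstract}

\section{Introduction}

Sensors, robots or animals that face the same unknown environment can divide the cost of learning it, provided that what one observes reaches the others. It is natural to ask how much of this benefit survives when information passes only between neighbors, and how the benefit is distributed within the group.

The multiarmed bandit (MAB) problem makes these questions precise. Lai and Robbins~\cite{LR} found the optimal coefficient of $\ln T$ in the regret of one decision-maker over $T$ rounds, and Anantharam \emph{et al.}~\cite{AVW} treated multiple plays. Lai~\cite{Lai} attained this coefficient with an upper confidence bound (UCB) whose confidence level falls as an arm is sampled. For Gaussian rewards and a known horizon, Ren and Zhang~\cite{RZ} obtained finite-time bounds with the exact coefficient and a negative $\ln\ln T$ term. These results describe what a fusion center with access to all rewards can do.

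Landgren, Srivastava and Leonard~\cite{LSL,LSL21} combined UCB with running consensus~\cite{BMM}. Their coop-UCB2 algorithm needs the number of agents but not the graph, and its group regret is within a constant factor of the centralized rate. Mart\'inez-Rubio \emph{et al.}~\cite{MKR} greatly reduced the network term by accelerated consensus. Their algorithm needs a bound on the spectral gap, and their leading constant is not optimal. For Bernoulli rewards, Lalitha and Goldsmith~\cite{LG} bounded the average regret of a consensus form of Thompson sampling by $(1+\varepsilon)^2$ times the optimal term. Their remainder includes a term of order $\varepsilon^{-M\ln M/(1-\lambda_2)}$, where $1-\lambda_2$ is the spectral gap.

Other protocols have also been studied. The optimal coefficient for the group can be reached by giving exploration to a leader~\cite{WPAJR}, or by gossiping arm recommendations~\cite{NGR}. Howson \emph{et al.}~\cite{HFP} let a leader simulate any single-agent policy, at an additive cost to the group proportional to the sum of the distances to the leader. Bounds for individual agents were proved by Wang \emph{et al.}~\cite{WYC} and, without dependence on the diameter, by Barnea \emph{et al.}~\cite{BLM}. Both relay observations and lose a constant factor in the leading term. We know of no finite-time bound on general graphs that gives each agent its exact share of the centralized leading term.

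This paper makes two contributions. First, we prove such a bound with running consensus and with the knowledge assumed in~\cite{LSL}. For an arm with gap $\Delta$ and variance $\sigma_s^2$, let $L=\max\{4,\ln(MT\Delta^2/\sigma_s^2)\}$. Under our vote-UCB algorithm, each agent selects this arm in expectation at most
\begin{equation}\label{eq:intro}
\frac{2\sigma_s^2}{M\Delta^2}\Big(L-\tfrac12\ln L+2\ln\ln L+C\Big)+C\tau\ln(N\tau)
\end{equation}
times. Here $N$ is the number of arms, $C$ is a universal constant, and $\tau$ is a settling time that depends only on the network. If $T$ is known, the bracket improves to $L-\frac32\ln L+C$.

Second, we determine the best possible network term in a bound of this form, for two arms and up to a logarithm. On every connected graph it is at least a constant times the diameter $D$, and relaying observations gives~\eqref{eq:intro} with $\tau=\max\{2,D\}$.

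Section~\ref{sec:problem} states the problem, and Section~\ref{sec:est} bounds the errors of cooperative estimation. Section~\ref{sec:freq} contains the algorithm and the two theorems. Section~\ref{sec:bayes} derives a Bayesian consequence, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:final} lists what remains open.

\section{Cooperative Multiarmed Bandit Problem}\label{sec:problem}

There are $N\ge2$ arms and $M$ agents. The agents are the nodes of a connected undirected graph with distance $\dist$ and diameter $D$. In round $t$, agent $k$ selects an arm $i^k(t)$, receives a reward $r^k(t)$, and exchanges one message with each neighbor. Each selection of arm $i$ yields an independent $\mathcal N(m_i,\sigma_s^2)$ reward, with $\sigma_s$ known.

Fix an optimal arm $i^*$ and let $\Delta_i=m_{i^*}-m_i$. Let $\xi_i^k(t)$ be the indicator of $i^k(t)=i$, and put $n_i^k(t)=\sum_{s\le t}\xi_i^k(s)$ and $n_i(t)=\sum_k n_i^k(t)$. The regret of agent $k$ is $\sum_i\Delta_i\E[n_i^k(T)]$. If the group regret of a policy is $o(T^a)$ for all $a>0$ on all instances, then even with a fusion center~\cite{LR,AVW}
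\begin{equation}\label{eq:LR}
\sum_{k=1}^M\E[n_i^k(T)]\ge\Big(\frac{2\sigma_s^2}{\Delta_i^2}+o(1)\Big)\ln T\qquad\text{whenever }\Delta_i>0 .
\end{equation}
Hence $2\sigma_s^2/(M\Delta_i^2)$ is the smallest coefficient that can be guaranteed to all agents at once.

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. In all proofs, rewards are rescaled so that $\sigma_s=1$.

\section{Cooperative Estimation of Mean Rewards}\label{sec:est}

We first describe the estimator of~\cite{LSL} and isolate the properties that our analysis needs.

\subsection{Linear Cooperative Estimators}

Let $P$ be a symmetric stochastic matrix whose off-diagonal entries vanish outside the edges of the graph. The choice in~\cite{LSL} is the identity minus a multiple of the Laplacian. Let $1=\lambda_1,\dots,\lambda_M$ be its eigenvalues, with orthonormal eigenvectors $\mathbf u_p$, and assume $\rho=\max_{p\ge2}|\lambda_p|<1$. Running consensus starts from zero and updates
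\begin{equation}\label{eq:rc}
\hat{\mathbf n}_i(t)=P\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\qquad
\hat{\mathbf s}_i(t)=P\big(\hat{\mathbf s}_i(t-1)+\mathbf r(t)\circ\boldsymbol\xi_i(t)\big),
\end{equation}
where vectors are indexed by agents and $\circ$ is the entrywise product. Agent $k$ estimates $m_i$ by $\hat\mu_i^k(t)=\hat s_i^k(t)/\hat n_i^k(t)$. Unrolling~\eqref{eq:rc} gives
\begin{equation}\label{eq:lin}
\hat n_i^k(t)=\frac1M\sum_{s\le t}\sum_j w^{kj}(t,s)\,\xi_i^j(s),\qquad
\hat s_i^k(t)=\frac1M\sum_{s\le t}\sum_j w^{kj}(t,s)\,\xi_i^j(s)\,r^j(s),
\end{equation}
with $w(t,s)=MP^{t-s+1}$. More generally, we call~\eqref{eq:lin} a \emph{linear estimator} if the matrices $w(t,s)$ are deterministic and nonnegative, with row and column sums at most $M$. We call $t-s+1$ the \emph{age} of a sample. A fusion center has all weights equal to one.

\begin{definition}[\bit{Settling Time}]
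An integer $\tau\ge2$ is a settling time of a linear estimator if there is a nonincreasing sequence $(d(a))_{a\ge\tau}$ with $M\sum_{a\ge\tau}d(a)\le1$ such that
\begin{align}
|w^{kj}(t,s)-1|&\le d(t-s+1)&&\text{whenever }t-s+1\ge\tau,\label{eq:tail}\\
\sum_{t\ge s}\sum_k\big(w^{kj}(t,s)-1\big)^2&\le M\tau&&\text{for all }j,s.\label{eq:energy}
\end{align}
\end{definition}

For running consensus, define
\[
\epsilon^k=M\sum_{p=2}^M\frac{\lambda_p^2}{1-\lambda_p^2}\,(u_p^k)^2,\qquad \epsilon=\max_k\epsilon^k .
\]
The explore-exploit centrality $\epsilon_c^k$ of~\cite{LSL} is a double sum of nonnegative terms whose diagonal is $\epsilon^k$. Thus $\epsilon^k\le\epsilon_c^k$.

\begin{proposition}[\bit{Settling Times of Three Estimators}]\label{prop:tau}
\leavevmode
\begin{enumerate}
\item Running consensus has a settling time $\tau\le C(1+\epsilon)\ln\big(2M(1+\epsilon)\big)$.
\item If $\rho$ is known, there is a linear estimator that sends $O(N)$ numbers per message and has a settling time $\tau\le C(1-\rho)^{-1/2}\ln\big(2M/(1-\rho)\big)$.
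\item Relaying all observations gives a linear estimator with settling time $\max\{2,D\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At age $a$ we have $w^{kj}-1=M\sum_{p\ge2}\lambda_p^a u_p^k u_p^j$. This is at most $d(a)=M\rho^a$ in absolute value, and by orthonormality the left side of~\eqref{eq:energy} equals $M\epsilon^j$. So any integer $\tau\ge\max\{2,\epsilon\}$ with $M^2\rho^\tau\le1-\rho$ is a settling time. Averaging $\epsilon^k$ over $k$ gives $\epsilon\ge\rho^2/(1-\rho^2)$, so $1/(1-\rho)\le2(1+\epsilon)$. The claim follows from $\rho^\tau\le e^{-(1-\rho)\tau}$.

(ii) We use Chebyshev acceleration as in~\cite{MKR}. A rescaled Chebyshev polynomial $q$ of degree $b\le C(1-\rho)^{-1/2}\ln(2M/(1-\rho))$ satisfies $q(1)=1$ and $|q|\le(1-\rho)/M^2$ on $[-\rho,\rho]$. Divide time into stages of $b$ rounds. Multiply the data of each stage by $q(P)$ during the next stage, and then add them to a running consensus. A sample has weight zero for at most $2b-1$ rounds. Its weight matrices are then $MP^aq(P)$ for $a=0,1,\dots$, with entries within $(1-\rho)\rho^a/M$ of one. So $\tau=2b$ works, with $d(a)=(1-\rho)\rho^{a-2b}/M$.

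(iii) Here $w^{kj}$ is one at ages at least $\dist(j,k)$ and zero before. Take $d=0$.
\end{proof}

\subsection{Analysis of the Estimators}

Fix a linear estimator with settling time $\tau$, and put $K=M\tau$. At each age below $\tau$, a row or column of the numbers $|w^{kj}-1|$ sums to at most $2M$. By~\eqref{eq:tail}, all later ages together contribute at most one. Therefore
\begin{equation}\label{eq:l1}
\sum_{s\le t}\sum_j|w^{kj}(t,s)-1|\le2K-M,\qquad \sum_{t\ge s}\sum_k|w^{kj}(t,s)-1|\le2K-M .
\end{equation}

Fix a deterministic policy, a horizon $T$ and an arm $i$, and let $\sigma_s=1$. Order the selections of arm $i$ by round and then by agent. We may generate the reward of the $l$-th selection as $m_i+\eta_l$, where the $\eta_l$ are independent standard normal variables and different arms have independent sequences~\cite[Sec.~4.6]{LS}. Let $W(n)=\eta_1+\dots+\eta_n$. Let $\cF_l$ be generated by $\eta_1,\dots,\eta_l$ and the entire sequences of the other arms.

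By a \emph{pair} we mean an agent and a time $(k,t)$ with $N\le t<T$. If agent $j$ makes the $l$-th selection in round $s$, define a vector $h_l$, indexed by pairs, by
\[
h_l(k,t)=w^{kj}(t,s)-1\quad\text{for }t\ge s,\qquad h_l(k,t)=0\quad\text{for }t<s .
\]
Put $h_l=0$ if there is no $l$-th selection. Choices in round $s$ use only earlier rewards, so $h_l$ is $\cF_{l-1}$-measurable. For a given pair, write $n=n_i(t)$, $x=M\hat n_i^k(t)$ and $Y=\sum_l h_l(k,t)\eta_l$. Only terms with $l\le n$ are nonzero, and~\eqref{eq:lin} gives
\begin{equation}\label{eq:dec}
x-n=\sum_l h_l(k,t),\qquad \hat\mu_i^k(t)-m_i=\frac{W(n)+Y}{x}\quad(x>0).
\end{equation}

\begin{proposition}[\bit{Errors of Cooperative Estimation}]\label{prop:err}
For integers $0\le a<b$, let $X_{a,b}=\sum_{a<l\le b}\eta_lh_l$. Then:
\begin{enumerate}
\item $|x-n|\le2K$ for every pair, and $\|h_l\|_1\le2K$ for every $l$;
\item $\E[\|X_{a,b}\|_2^2\mid\cF_a]\le(b-a)K$ and $\E\|X_{a,b}\|_2^4\le3(b-a)^2K^2$;
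\item for each $n_0$ there are deterministic $\alpha_1,\dots,\alpha_{n_0}\ge0$, with sum at most one, such that $|h_l(k,t)|\le\alpha_l$ whenever $l\le n_0$ and $n_i(t)\ge n_0+K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (i) follows from~\eqref{eq:l1}.

For (ii), \eqref{eq:energy} gives $\|h_l\|_2^2\le K$. Let $X$ be an $\cF_{l-1}$-measurable vector. Given $\cF_{l-1}$, the mean of $\|X+\eta_lh_l\|_2^2$ is at most $\|X\|_2^2+K$, and the mean of $\|X+\eta_lh_l\|_2^4$ is
\[
\|X\|_2^4+4\langle X,h_l\rangle^2+2\|X\|_2^2\|h_l\|_2^2+3\|h_l\|_2^4\le\|X\|_2^4+6K\|X\|_2^2+3K^2 .
\]
Both bounds follow by induction.

For (iii), at most $M$ selections occur per round. So the age of selection $l$ at time $t$ is at least $\tau+\lceil(n_0-l+1)/M\rceil$. Let $\alpha_l$ be the value of $d$ at this integer. Each integer is used at most $M$ times.
\end{proof}

Statement (ii) bounds the squared error $Y^2$ summed over all agents and all times. It lets us count the decisions that the network distorts, so we will not need to widen the confidence bounds to prevent them.

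\section{Frequentist Cooperative Decision-Making}\label{sec:freq}

We recall the guarantee for coop-UCB2, then define and analyze vote-UCB, and finally prove a lower bound on the network term.

\subsection{The coop-UCB2 Algorithm}

In coop-UCB2, each agent selects the arm with the largest UCB. To cover the unknown consensus error, the squared confidence width is inflated by the factor $1+f(t)/\hat n_i^k(t)$, where $f$ is increasing and sublogarithmic. Theorem~2 of~\cite{LSL} bounds $\sum_k\E[n_i^k(T)]$ by an expression with leading term
\[
\frac{8\gamma\sigma_s^2}{(1-\eta^2/16)\Delta_i^2}\ln T,
\]
where $\gamma>1$ and $\eta\in(0,4)$ are parameters. The inflation adds a term of order $Mf(T)$. It also takes effect only once $f(t)\ge\epsilon_c^k$, which costs $2\sum_k(f^{-1}(\epsilon_c^k)-1)$. Since $f$ is sublogarithmic, $f^{-1}$ grows faster than any exponential.

\subsection{The vote-UCB Algorithm}

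The algorithm has two versions, set by a clock $\cT_t$ and a function $\phi$:
\[
\text{unknown horizon: }\ \cT_t=Mt,\ \ \phi(\ell)=\ell\ln^2\ell;\qquad
\text{known horizon: }\ \cT_t=MT,\ \ \phi(\ell)=1 .
\]
For $y\ge1$ let
\[
g(y)=\ell-\tfrac12\ln\ell+\ln\phi(\ell),\qquad \ell=4+\ln y .
\]
The index of arm $i$ for agent $k$ is
\begin{equation}\label{eq:index}
Q_i^k(t)=\hat\mu_i^k(t)+\sigma_s\sqrt{\frac{2g(\cT_t/x)}{x}},\qquad x=M\hat n_i^k(t),
\end{equation}
with $Q_i^k(t)=+\infty$ if $x=0$. Note that $x\le Mt\le\cT_t$. This is an index of the type introduced by Lai~\cite{Lai}, and the term $-\frac12\ln\ell$ comes from the optimal stopping boundaries of~\cite{CR,CL}. It contains no correction for the network.

In each round $t\le N$, every agent votes for and selects arm $t$. In round $t+1>N$, agent $k$ does two things, breaking ties by a fixed rule:
\begin{enumerate}
\item it \emph{votes} for an arm that maximizes $Q_i^k(t)$;
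\item it \emph{selects} an arm that maximizes $\hat v_i^k(t)-n_i^k(t)$.
\end{enumerate}
Here $\hat v_i^k(t)$ is computed from votes exactly as $\hat n_i^k(t)$ is computed from selections. For running consensus,
\[
\hat{\mathbf v}_i(t)=P\big(\hat{\mathbf v}_i(t-1)+\boldsymbol\omega_i(t)\big),
\]
where $\omega_i^k(t)$ indicates that agent $k$ votes for arm $i$ in round $t$. The votes decide how much the group samples each arm, and the selection rule divides this work evenly. With running consensus a message holds $3N$ numbers. Beyond its own consensus weights, an agent that does not know the horizon needs only $M$ and $\sigma_s$.

\subsection{Regret of the vote-UCB Algorithm}

We need three lemmas. The first shows that selections track votes. Its proof adapts the harmonic-sum argument for greedy cup emptying~\cite{DS}. Let $v_i(t)$ be the total number of votes for arm $i$ in rounds $1,\dots,t$.

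\begin{lemma}[\bit{Selections Track Votes}]\label{lem:bal}
For all $i$, $k$ and $t$,
\[
-2\tau\le \frac{v_i(t)}M-n_i^k(t)\le2\tau(1+\ln N).
\]
\end{lemma}

\begin{proof}
Fix $k$, and call the middle expression $b_i(t)$. The $b_i(t)$ sum to zero, and they vanish for $t\le N$. In each round, a probability vector is added to $b$, and one is subtracted from the coordinate of the selected arm.

Each agent casts one vote per round, so~\eqref{eq:l1} gives $\sum_i|\hat v_i^k(t)-v_i(t)/M|\le2\tau-1$. Hence the arm $a$ selected in round $t+1>N$ satisfies
\begin{equation}\label{eq:greedy}
b_a(t)\ge\max_ib_i(t)-(2\tau-1).
\end{equation}
The maximum is nonnegative, and only $b_a$ can decrease. This proves the lower bound.

Let $\beta_q=2\tau\sum_{l=q}^{N-1}1/l$. We show by induction on $t$ that the average of $b_i(t)$ over any set $I$ of $q$ arms is at most $\beta_q$. If $a\in I$, the average does not increase in round $t+1$. If $a\notin I$, let $\mu$ be the average over $I$ at time $t$. By~\eqref{eq:greedy}, the average over $I\cup\{a\}$ is at least $\mu-(2\tau-1)/(q+1)$, and by induction it is at most $\beta_{q+1}$. The new average over $I$ is thus at most $\mu+1/q\le\beta_{q+1}+2\tau/q=\beta_q$. Taking $q=1$ gives the upper bound.
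\end{proof}

The second lemma is a boundary crossing estimate in the spirit of~\cite{Lai}, proved by peeling as in~\cite{GM}. We use the following elementary facts, valid for $\ell=4+\ln y\ge4$:
\begin{equation}\label{eq:g}
\phi\ge1,\qquad 0\le(\ln\phi)'\le1,\qquad 1+\ell/2\le g(y)\le2\ell,\qquad 0\le yg'(y)\le2 .
\end{equation}
In particular, $g$ is nondecreasing, and so is $x\mapsto xg(\cT/x)$ on $(0,\cT]$.

\begin{lemma}[\bit{Boundary Crossing}]\label{lem:cross}
Let $W$ be a standard Gaussian random walk.
\begin{enumerate}
\item For $u,a>0$, we have $\Prob\big(\exists n\in[u,eu]:-W(n)\ge a\sqrt n\big)\le2(1+a)e^{-a^2/2}$.
\item For $\cT,\theta>0$ with $y=\cT\theta^2\ge1$,
\[
\Prob\Big(\exists n\in[1,\cT]:\ -W(n)\ge\sqrt{2n\,(g(\cT/n)-1)}+\theta n\Big)\le\frac{C}{y\,\phi(4+\ln y)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split $[u,eu]$ into $q=\lceil a\rceil$ intervals $[u_1,u_2]$ with $u_2/u_1=e^{1/q}$. On each, concavity gives $\sqrt n\ge(\sqrt{u_1u_2}+n)/(\sqrt{u_1}+\sqrt{u_2})$. By the maximal inequality for the exponential martingale, $-W$ reaches a line $\alpha+\beta n$ with $\alpha,\beta>0$ with probability at most $e^{-2\alpha\beta}$. For $a$ times the chord,
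\[
2\alpha\beta=\frac{a^2}{2\cosh^2(1/(4q))}\ge\frac{a^2}2\Big(1-\frac1{16q^2}\Big)\ge\frac{a^2}2-\frac1{32}.
\]
Summing over the $q$ intervals proves (i).

(ii) For $j\ge0$ put $\ell_j=4+j$, $r_j=ye^{-j-1}$, $q_j=\ell_jr_j$ and $a_j=\sqrt{2(g(e^j)-1)}$. By~\eqref{eq:g}, $\ell_j\le a_j^2\le4\ell_j$. A crossing at $n\in[\cT e^{-j-1},\cT e^{-j}]$ forces $-W(n)\ge(a_j+\sqrt{r_j})\sqrt n$. By (i), its probability is at most
\[
C\sqrt{\ell_j}\,e^{-a_j^2/2}\,e^{-a_j\sqrt{r_j}}\le\frac{C\ell_je^{-j}}{\phi(\ell_j)}\,e^{-\sqrt{q_j}}\le\frac{Cq_je^{-\sqrt{q_j}}}{y\,\phi(\ell_j)} .
\]
By~\eqref{eq:g} again, $\phi(4+\ln y)/\phi(\ell_j)\le\max\{1,ye^{-j}\}\le1+q_j$. Finally, $\sum_jq_j(1+q_j)e^{-\sqrt{q_j}}\le C$, because $q_{j+1}\le q_j/2$ and each term is at most $C\min\{q_j,1/q_j\}$.
\end{proof}

The third lemma shows that the index of the optimal arm is rarely too low, although it ignores the consensus error. Let $\sigma_s=1$ and fix $\Delta>0$. Put $H=MT\Delta^2$ and $L=\ln H$. Call a pair $(k,t)$ \emph{late} if $\cT_t\Delta^2\ge H^{1/200}$.

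\begin{lemma}[\bit{Optimism under Consensus Errors}]\label{lem:opt}
Let $L\ge4$. There is an event $\cE$, determined by the noise sequence of arm $i^*$, with $\Prob(\cE^c)\le C/L$, and there is a random set of \emph{irregular} pairs, of expected size at most $C(\Delta^{-2}+K\ln\tau)$, such that every other pair satisfies:
\begin{enumerate}
\item $Q_{i^*}^k(t)\ge m_{i^*}-\Delta/2$;
\item $Q_{i^*}^k(t)\ge m_{i^*}-\Delta/L$, if the pair is late and $\cE$ occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the notation of~\eqref{eq:dec} for arm $i^*$. Initialization ensures $n\ge M$. For each pair put
\[
z=\frac{W(n)}{\sqrt n},\qquad \nu=\Delta^2n,\qquad \zeta=\frac{|x-n|+Y^2}{n}.
\]
Call the pair \emph{distorted} if $x<n/2$ or $\zeta(1+|z|)^4>(1+\nu)^{1/3}/120^2$. Call it irregular if it is distorted or violates (i).

\emph{Step 1: few pairs are distorted.} Fix $u=2^jM$ with $j\ge0$, and consider the pairs with $u\le n<2u$. For these, $Y=X_{0,2u}(k,t)$. By Proposition~\ref{prop:err}, the sum of $\zeta$ over them is at most $4K+\|X_{0,2u}\|_2^2/u$, whose second moment is at most $CK^2$. Doob's inequality gives $\E\max_{u\le n\le2u}(1+|W(n)|/\sqrt n)^8\le C$. By the Cauchy--Schwarz inequality,
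\begin{equation}\label{eq:scale}
\E\sum_{(k,t):\,u\le n<2u}\zeta(1+|z|)^4\le CK .
\end{equation}

The condition $x<n/2$ implies both $\zeta>1/2$ and $n<4K$. Hence each of the at most $C\ln\tau$ scales $u<4K$ contains at most $CK$ distorted pairs in expectation. A scale $u\ge4K$ contains at most $CK(\Delta^2u)^{-1/3}$ in expectation. These last bounds sum to at most $CK^{2/3}\Delta^{-2/3}\le C(K+\Delta^{-2})$. So the expected number of distorted pairs is at most $C(\Delta^{-2}+K\ln\tau)$.

\emph{Step 2: a low index at an undistorted pair.} Suppose that an undistorted pair has $Q_{i^*}^k(t)<m_{i^*}-\theta$, where $\theta>0$. By~\eqref{eq:dec},
\[
W(n)+Y+\sqrt{2xg(\cT_t/x)}+\theta x<0 .
\]
Write $G=g(\cT_t/n)$, $A=\sqrt{2G}+\theta\sqrt n$ and $\beta=\min\{1,x/n\}\ge1/2$. By the two monotonicity properties stated after~\eqref{eq:g}, the last two terms above sum to at least $\beta A\sqrt n$. Thus $\beta(A+z)<|Y|/\sqrt n+(1-\beta)|z|$. Since $1-\beta\le\min\{1,\zeta\}\le\sqrt\zeta$, we obtain
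\begin{equation}\label{eq:low}
A+z<2\sqrt\zeta\,(1+|z|)\le\frac{(1+\nu)^{1/6}}{60(1+|z|)} .
\end{equation}

\emph{Step 3: the level $\theta=\Delta/2$.} We claim that~\eqref{eq:low} forces
\begin{equation}\label{eq:cross}
-z\ge\sqrt{2(G-1)}+\sqrt\nu/4 .
\end{equation}
Suppose that~\eqref{eq:cross} fails. If $|z|\ge\sqrt{2G}/2$, then
\[
A+z>\sqrt{2G}-\sqrt{2(G-1)}+\frac{\sqrt\nu}4\ge\frac1{\sqrt{2G}}+\frac{\sqrt\nu}4\ge\frac1{2|z|}+\frac{\sqrt\nu}4 .
\]
If $|z|<\sqrt{2G}/2$, then $A+z\ge1+\sqrt\nu/2$. In both cases $A+z\ge(1+\sqrt\nu)/(4(1+|z|))$, which contradicts~\eqref{eq:low}.

Let $\pi(y)=1$ for $y<1$ and $\pi(y)=1/(y\phi(4+\ln y))$ for $y\ge1$. By~\eqref{eq:cross} and Lemma~\ref{lem:cross}(ii), the expected number of undistorted pairs that violate (i) is at most
\[
CM\sum_{t=1}^T\pi(\cT_t\Delta^2/16)\le C\Delta^{-2}.
\]
For a known horizon, the last inequality holds because $y\pi(y)\le1$. For an unknown horizon, it holds because $\pi$ is nonincreasing and integrable on $(0,\infty)$. Together with Step~1, this bounds the number of irregular pairs.

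\emph{Step 4: the level $\theta=\Delta/L$.} If $L$ is below a universal constant, take $\cE=\emptyset$. We may therefore assume $3\ln L\le L/400$. Define
\[
\psi(\nu)=\tfrac1{60}\sqrt{L+\nu^{1/3}+\ln_+(1/\nu)},\qquad
\cE=\big\{-W(n)<\psi(\Delta^2n)\sqrt n\ \text{ for all }n\ge1\big\}.
\]
Applying Lemma~\ref{lem:cross}(i) to the ranges $e^j\le\Delta^2n\le e^{j+1}$ gives
\[
\Prob(\cE^c)\le C\sum_{j\in\mathbb Z}\exp\big(-c\,[L+e^{j/3}+(-j-1)_+]\big)\le Ce^{-cL}\le C/L .
\]

For a late pair, $A^2\ge(L/200-\ln\nu)_++\nu/L^2$. If $\nu\le L^3$, this is at least $L/400+\ln_+(1/\nu)$, and $\nu^{1/3}\le L$. If $\nu>L^3$, it is at least $\nu^{1/3}$, and $\nu^{1/3}>L$. In both cases $A\ge2\psi(\nu)$. On $\cE$ we thus have $A+z>\psi(\nu)\ge(1+\nu)^{1/6}/60$. This excludes~\eqref{eq:low} and proves (ii).
\end{proof}

\begin{theorem}[\bit{Regret of the vote-UCB Algorithm}]\label{thm:main}
Let the agents use a linear estimator with settling time $\tau$, such as running consensus. For $T\ge1$ and an arm $i$ with $\Delta_i>0$, put $L_i=\max\{4,\ln(MT\Delta_i^2/\sigma_s^2)\}$ and
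\[
\Lambda_i=\begin{cases}
L_i-\frac12\ln L_i+2\ln\ln L_i&\text{for an unknown horizon},\\[2pt]
L_i-\frac32\ln L_i&\text{for a known horizon}.
\end{cases}
\]
The following hold with a universal constant $C$.
\begin{enumerate}
\item Under vote-UCB, every agent $k$ satisfies
\[
\E[n_i^k(T)]\le\frac{2\sigma_s^2}{M\Delta_i^2}(\Lambda_i+C)+C\tau\ln(N\tau).
\]
\item If each agent instead selects the arm it votes for, so that no votes are transmitted, then
\[
\sum_{k=1}^M\E[n_i^k(T)]\le\frac{2\sigma_s^2}{\Delta_i^2}(\Lambda_i+C)+CM\tau\ln\tau .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta=\Delta_i$, with $H$ and $L$ as above. If $L<4$, both claims follow from $n_i^k(T)\le T\le e^4/(M\Delta^2)$. Assume $L\ge4$. Lemma~\ref{lem:opt} did not use the selection rule, so it applies in both cases.

Put $B=2K\lceil1+\ln N\rceil$ in case (i) and $B=2K$ in case (ii). Then
\begin{equation}\label{eq:track}
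|v_i(t)-n_i(t)|\le B\qquad\text{for all }t,
\end{equation}
by Lemma~\ref{lem:bal} in case (i) and trivially in case (ii). We will prove
\begin{equation}\label{eq:votes}
\E[v_i(T)]\le\frac2{\Delta^2}(\Lambda_i+C)+C(B+K\ln\tau).
\end{equation}
This gives (ii) directly. It gives (i) because $n_i^k(T)\le v_i(T)/M+2\tau$.

\emph{Step 1: blocks of votes.} Number the votes for arm $i$ by round and then by agent. A vote by agent $k$ in round $t+1>N$ belongs to the pair $(k,t)$, and we call it \emph{regular} if that pair is not irregular. For $j\ge1$, block $j$ consists of the votes numbered $(j+2)B+1,\dots,(j+3)B$. None of these is an initialization vote. Call a block \emph{active} if it is completed by round $T$ and at least half of its votes are regular. There are $3B$ votes before the first block, and at most one block is started but not completed. Hence
\begin{equation}\label{eq:count}
v_i(T)\le4B+2\,\#\{\text{irregular pairs}\}+B\,\#\{\text{active blocks}\}.
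\end{equation}

\emph{Step 2: an active block contains an accurate vote.} Fix $j$, put $n_0=jB$, and use the notation of~\eqref{eq:dec} for arm $i$. At the pair of any vote in block $j$ we have $n_0+2B-M\le v_i(t)\le n_0+3B$. By~\eqref{eq:track} and Proposition~\ref{prop:err}(i),
\begin{equation}\label{eq:range}
n_0+K\le n\le n_0+4B,\qquad 0<n_0-K\le x\le n_0+5B .
\end{equation}
Let $Z=W(n_0)/\sqrt{n_0}$ and $X=X_{n_0,\,n_0+4B}$. With $\alpha_l$ from Proposition~\ref{prop:err}(iii), let
\[
S=\max_{0\le q\le4B}|W(n_0+q)-W(n_0)|+\sqrt{\frac2B}\,\|X\|_2+\sum_{l\le n_0}\alpha_l\Big|\eta_l-\frac{W(n_0)}{n_0}\Big| .
\]
Given $\cF_{n_0}$, the first two terms have second moments at most $16B$ and $8K$, by Doob's inequality and Proposition~\ref{prop:err}(ii). Gaussian residuals are independent of the sample mean, so the third term is independent of $(Z,\cF_0)$. Its second moment is at most one. Therefore
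\begin{equation}\label{eq:S}
\E[S^2\mid Z,\cF_0]\le CB .
\end{equation}

Suppose that block $j$ is active. Its regular votes belong to at least $B/2$ distinct pairs, so one of these pairs has $X(k,t)^2\le2\|X\|_2^2/B$. At this pair, $Y=X(k,t)+\sum_{l\le n_0}h_l(k,t)\eta_l$. Using~\eqref{eq:range}, Proposition~\ref{prop:err}(iii), $|\sqrt x-\sqrt{n_0}|\le\sqrt{5B}$ and $B\ge4$, we get
\begin{equation}\label{eq:acc}
W(n)+Y\le\sqrt{n_0}\,Z+|Z|+S\le\sqrt x\,Z+U,\qquad U=S+3\sqrt B\,|Z| .
\end{equation}

\emph{Step 3: the accurate vote bounds $j$.} This vote has $Q_i^k(t)\ge Q_{i^*}^k(t)\ge m_i+\theta$. By Lemma~\ref{lem:opt} we may always take $\theta=\Delta/2$, and we may take $\theta=\Delta(1-1/L)$ if the pair is late and $\cE$ occurs. From~\eqref{eq:dec} and~\eqref{eq:acc},
\[
\theta x\le a\sqrt x+U,\qquad a=\big(Z+\sqrt{2g(\cT_t/x)}\big)_+ .
\]
Since $a\sqrt x\le\theta x/2+a^2/(2\theta)$, it follows that $x\le a^2/\theta^2+4U/\Delta$.

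Let $g_1=g(4H/L)$ and $g_0=g(H^{1/200})$. If $x>L/(4\Delta^2)$, then $g(\cT_t/x)\le g_1$. If moreover the pair is not late, then $g(\cT_t/x)\le g_0$. Define
\[
V=\max\Big\{\frac L4,\ \big(Z+\sqrt{2g_1}\big)_+^2,\ 4\big(Z+\sqrt{2g_0}\big)_+^2\Big\},\qquad
\chi=\begin{cases}(1-1/L)^{-2}&\text{on }\cE,\\ 4&\text{on }\cE^c.\end{cases}
\]
In every case $x\le\chi V/\Delta^2+4U/\Delta$. By~\eqref{eq:range}, an active block $j$ therefore satisfies
\begin{equation}\label{eq:active}
jB\le R+\frac{4S}\Delta,\qquad R=\frac{\chi V}{\Delta^2}+B+\frac{12\sqrt B\,|Z|}\Delta .
\end{equation}

\emph{Step 4: summation over blocks.} The variable $\chi$ is $\cF_0$-measurable, because $i\ne i^*$. The variable $Z$ is standard normal and independent of $\cF_0$. So the law of $R$ does not depend on $j$, and we can sum over $j$ under a single expectation, as is done for one agent in~\cite{RZ}. By~\eqref{eq:S}, \eqref{eq:active} and the conditional Chebyshev inequality,
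\begin{align}
B\sum_{j\ge1}\Prob(\text{block $j$ is active})
&\le\E\int_0^\infty\min\Big\{1,\frac{CB}{\Delta^2(s-R)_+^2}\Big\}\,ds\notag\\
&\le\E[R]+\frac{C\sqrt B}\Delta\ \le\ \frac{\E[\chi]\,\E[V]+C}{\Delta^2}+CB .\label{eq:sum}
\end{align}
The first step uses that the integrand is nonincreasing in $s$. The last uses $\sqrt B/\Delta\le B+\Delta^{-2}$.

We claim that $\E[V]\le2g_1+C$. This is clear when $L$ is below a universal constant. For larger $L$ we have $L/2\le g_1\le2L$ and $g_0\le L/128$. If $|Z|\le\sqrt L/4$, then
\[
Z+\sqrt{2g_1}\ge\tfrac34\sqrt L\ge2\big(Z+\sqrt{2g_0}\big),
\]
so $V=(Z+\sqrt{2g_1})^2$. Otherwise $V\le CZ^2$. Since $\E(Z+\sqrt{2g_1})^2=2g_1+1$, the claim follows.

Lemma~\ref{lem:opt} gives $\E[\chi]\le1+C/L$. As $g_1\le CL$, we obtain $\E[\chi]\,\E[V]\le2g_1+C$. Finally, $g_1$ is evaluated at $\ell=L-\ln L+4+\ln4$, so
\[
g_1\le L-\tfrac32\ln L+\ln\phi(L)+C=\Lambda_i+C .
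\]
Substituting~\eqref{eq:sum} and the count of irregular pairs into~\eqref{eq:count} proves~\eqref{eq:votes}.
\end{proof}

\begin{remark}[\bit{Comparison with coop-UCB2}]
With running consensus and an unknown horizon, the policy in statement (ii) differs from coop-UCB2 only in its confidence width. The coefficient of $\sigma_s^2\ln T/\Delta_i^2$ falls from more than $8$ to $2$, which is optimal by~\eqref{eq:LR}. The remainder no longer grows with $T$: on each instance it tends to $-\infty$. By Proposition~\ref{prop:tau}(i), the superexponential dependence on $\epsilon_c^k$ becomes linear up to logarithms. For a known horizon, the coefficient $-3/2$ is the one that Ren and Zhang~\cite{RZ} obtain for a single agent. Theorem~\ref{thm:main} shows that it survives decentralization.
\end{remark}

\begin{remark}[\bit{Performance of Individual Agents}]
In the simulations of~\cite{LSL}, agents with larger $\epsilon_c^k$ suffer larger regret. Under vote-UCB, Lemma~\ref{lem:bal} gives $|n_i^k(t)-n_i^j(t)|\le2\tau(2+\ln N)$ for any two agents, at all times and on every sample path. An agent's position can thus change its regret only by a bounded amount.
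\end{remark}

\subsection{A Lower Bound on the Network Term}

Say that $(j,s)$ \emph{precedes} $(k,t)$ if $s+\max\{1,\dist(j,k)\}\le t$. This relation is transitive. In a \emph{network policy}, $i^k(t)$ is a function of a shared random seed and of the choices and rewards at the points $(j,s)$ that precede $(k,t)$. This allows unlimited messages and full knowledge of the graph and the horizon.

\begin{theorem}[\bit{Necessity of the Diameter}]\label{thm:lower}
For $0<a<4$ and $C_1\ge0$ there is $c_1>0$, depending only on $a$ and $C_1$, with the following property. Take any connected graph of diameter $D\ge1$, and let $N=2$ and $T=\lceil D/2\rceil$. Suppose that a network policy satisfies
\[
\E[n_i^k(T)]\le\frac{a\sigma_s^2}{M\Delta_i^2}(L_i+C_1)+\Gamma
\]
for all instances, agents $k$ and suboptimal arms $i$. Then $\Gamma\ge c_1D$.
\end{theorem}

\begin{proof}
The balls of radius $T-1$ around two agents at distance $D$ are disjoint. So one of them, centered at $k$ say, contains at most $M/2$ agents. Let $\mathcal C$ be the set of points that precede $(k,T)$. All of them belong to agents in this ball. By transitivity, each choice made in $\mathcal C$ is determined by the seed and the earlier record in $\mathcal C$. The seed and the record in $\mathcal C$ also determine $n_2^k(T)$.

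Choose $\delta\in(0,1)$ with $\kappa=a(1+\delta)^2/4<1$. Let $H\ge e^4$ be a constant to be fixed, put $\Delta^2=H/(MT)$, and suppose that $\Gamma\le T/H$. Let $\Prob$ and $\Prob'$ correspond to the means $(0,-\Delta)$ and $(0,\delta\Delta)$. With $F=a(\ln H+C_1)+1$, the hypothesis gives, for every agent $j$,
\[
\E[n_2^j(T)]\le\frac{TF}H,\qquad \E'[n_1^j(T)]\le\frac{TF}{\delta^2H}.
\]
By the chain rule, the Kullback--Leibler divergence between the two laws of the seed and the record in $\mathcal C$ is
\[
\mathrm{KL}=\frac{(1+\delta)^2\Delta^2}2\,\E\sum_{(j,s)\in\mathcal C}\xi_2^j(s)\le\frac{(1+\delta)^2\Delta^2}2\cdot\frac M2\cdot\frac{TF}H=\frac{(1+\delta)^2F}4 .
\]
The Bretagnolle--Huber inequality~\cite[Thm.~14.2]{LS} states that $\Prob(A)+\Prob'(A^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $A$ determined by these data. Take $A=\{n_2^k(T)\ge T/2\}$. Markov's inequality gives
\[
\frac{2F(1+\delta^{-2})}H\ge\frac12\,e^{-(1+\delta)^2F/4}.
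\]
The left side is $O(\ln H/H)$, while the right side is a constant times $H^{-\kappa}$. This is a contradiction for some $H$ depending only on $a$ and $C_1$. For that $H$ we conclude that $\Gamma>T/H\ge D/(2H)$.
\end{proof}

\begin{remark}[\bit{The Optimal Network Term}]
Since $\Lambda_i\le L_i+C$, Theorems~\ref{thm:main} and~\ref{thm:lower} and Proposition~\ref{prop:tau}(iii) place the best network term for two arms between $cD$ and $CD\ln(2D)$ on every graph. This is consistent with the diameter-free bound of~\cite{BLM}, which gives up the exact constant and measures its additive term in regret rather than in selections. That bound can be smaller than ours on large graphs at short horizons.
\end{remark}

\section{Bayesian Cooperative Decision-Making}\label{sec:bayes}

Correlated arms are modeled in~\cite{LSL} by a multivariate Gaussian prior, while the regret bound there assumes an uninformative prior. Because the network term in Theorem~\ref{thm:main} does not depend on the gaps, our bound can be averaged over a proper prior.

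\begin{corollary}[\bit{Bayes Regret of Every Agent}]
Let $(m_1,\dots,m_N)$ be Gaussian with a nonsingular covariance matrix, and let $p_i$ be the density of $\max_{j\ne i}m_j-m_i$. For a fixed prior and network, the regret of each agent under either version of vote-UCB has prior mean at most
\[
\frac{\sigma_s^2}{2M}\Big(\sum_{i=1}^Np_i(0)\Big)\ln^2T+O(\ln T).
\]
\end{corollary}

\begin{proof}
Given the other means, $m_i$ is Gaussian with a fixed positive variance. Hence $p_i$ is bounded and Lipschitz. Put $n=MT$, and integrate $\Delta_i\E[n_i^k(T)]$ over three ranges of $\Delta_i$.

Gaps below $n^{-1/2}$ contribute $O(1)$, because $n_i^k(T)\le T$. For larger gaps we use Theorem~\ref{thm:main}(i), whose network term contributes $O(1)$ because $\Delta_i$ is integrable. Gaps above one then contribute $O(\ln n)$. The remaining range contributes at most
\[
\frac2M\int_{n^{-1/2}}^1\frac{\ln(n\delta^2)+C}{\delta}\,\big(p_i(0)+O(\delta)\big)\,d\delta=\frac{p_i(0)}{2M}\ln^2n+O(\ln n).\qedhere
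\]
\end{proof}

The leading coefficient is $1/M$ times the one in Lai's formula for the minimal Bayes regret of a single agent, which is proved in~\cite{Lai} under regularity conditions on the prior. The agents do not need to know the prior.

\section{Illustrations}\label{sec:ex}

We evaluate the network term for a fixed graph and then for a changing one.

\begin{example}[\bit{Regret on a Cycle}]
Place $M\ge3$ agents on a cycle, with weight $1/2$ on the agent itself and $1/4$ on each neighbor. The eigenvalues of $P$ are $\cos^2(\pi p/M)$ for $0\le p<M$, so $\epsilon$ and $1/(1-\rho)$ are both of order $M^2$. With $f(t)=\sqrt{\ln t}$, the choice simulated in~\cite{LSL}, the coop-UCB2 bound contains a term of size $\exp(\Omega(M^4))$. With the same $P$, the network term of vote-UCB is $O(M^2\ln M\ln(NM))$ per agent. With the accelerated estimator it is $O(M\ln M\ln(NM))$, and for two arms Theorem~\ref{thm:lower} gives the lower bound $\Omega(M)$.
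\end{example}

\begin{example}[\bit{Regret on Time-Varying Directed Graphs}]
Replace $P$ in~\eqref{eq:rc} by a deterministic sequence of doubly stochastic matrices, so that $w(t,s)=MP(t)\cdots P(s)$. Suppose that $|w^{kj}(t,s)-1|\le A\varrho^{\,t-s+1}$ for some $A$ and $\varrho<1$. This holds when the diagonal and the nonzero entries are bounded away from zero and the graphs in every window of some fixed length have a strongly connected union~\cite{NO}. Any integer $\tau\ge\max\{2,A^2/(1-\varrho^2)\}$ with $MA\varrho^\tau\le1-\varrho$ is then a settling time. Theorem~\ref{thm:main} applies unchanged, and the agents need not know $A$ or $\varrho$.
\end{example}

\section{Final Remarks}\label{sec:final}

We have shown that running consensus on an unknown graph can give every agent its exact share of the centralized leading term, uniformly in the horizon and the gaps. The network contributes only an additive number of selections. For two arms, the smallest possible such number is the diameter, up to a logarithmic factor.

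Several questions remain. The constant $C$ produced by our proof is large, and we have not tried to reduce it. We have not shown that the dependence on $\epsilon$ is necessary for plain running consensus, where it can far exceed the diameter. Finally, the proof of Theorem~\ref{thm:main} uses the exact distribution of Gaussian sums and their independence from the residuals, so other reward families will need a further argument.

\end{document}
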